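# Sharp Amortized Certificates of Full Linearity for Gaussian Processes in Derivative-Free Trust-Region Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free trust-region methods need fully linear surrogates. Under noise, one such model on a ball of radius $\Delta$ costs order $\Delta^{-4}$ evaluations. Shukla et al. showed that a Gaussian process (GP) mean is fully linear after some finite number of evaluations. We determine this number, both for one trust region and for $K$ adaptively chosen ones. In dimension $d$, a total of $\tilde O(d^2\Delta^{-4}+Kd)$ evaluations makes a GP mean fully linear, up to an additive constant, on any prescribed expected fraction of the regions. The cost of the noise therefore stays bounded as $K$ grows. For Matérn kernels we obtain the minimax order of this cost in $K$, $\Delta$ and $d$. As a consequence, a GP trust-region method finds an $\varepsilon$-stationary point with $\tilde O(d^2\varepsilon^{-4})$ evaluations. For kernels that guarantee only a Lipschitz gradient, this improves on $\varepsilon^{-6}$ and is optimal up to logarithms.

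## I. INTRODUCTION

When a process is optimized from noisy measurements, most experiments are spent on keeping a surrogate accurate. Trust-region theory expresses the required accuracy as full linearity [2], which need only hold with sufficient probability [3], [4]. With independent noise, local models use order $\Delta^{-4}$ evaluations per iteration, and $\tilde O(\varepsilon^{-6})$ in total to reach a gradient of norm $\varepsilon$ [5]. For Hölder smoothness $\nu\ge2$, the gradient-free methods of [6] use $O(d^2\varepsilon^{-(4\nu-2)/(\nu-1)})$ evaluations.

A GP retains its data between iterations. Shukla et al. [1, Theorem 2] showed that its mean is probabilistically fully linear on one ball after some number $N<\infty$ of evaluations. They assume a bounded norm in the reproducing kernel Hilbert space (RKHS), a bounded Hessian of the model error, and a small radius. They do not bound $N$. They also argue, without proof, that a global model saves evaluations over a run.

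The closest quantitative results concern local Bayesian optimization. Wu et al. [7] bound the posterior gradient variance after one batch. Von Rohr, Vernade and Fiedler [8] sharpen this and derive high-probability gradient bounds for RKHS functions under adaptive sampling. Their rates give no credit for earlier batches. They also involve the information gain, which cannot in general be removed from adaptive confidence intervals [9] and which confines their Matérn-5/2 guarantee to $d\le7$. Shu et al. [10] reuse the trajectory, but their guarantee requires a contraction of the posterior uncertainty.

The main result of this paper is an explicit certificate for a whole sequence of trust regions, with a matching lower bound. It holds in every dimension and for every radius, and it makes no assumption on the model error. For one region it quantifies the conclusion of [1]. For many regions it shows how much a global model can save. The resulting exponents of $1/\varepsilon$ for finding a stationary point compare as follows. The bounds of [5], [6] do not use the RKHS structure.

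| Smoothness | Earlier bounds | This paper |
|---|---|---|
| Lipschitz gradient | $6$ in [5], [6] | $4$, optimal |
| Matérn-5/2 | $16/3$ in [6]; above $50/9$, for $d\le7$, in [8] | $15/4$, for all $d$ |
| Order $\nu$ | $(4\nu-2)/(\nu-1)$ in [6] | $6\nu/(2\nu-1)$ |

Several tools are borrowed. Lemma 1 adapts the potential argument for recursive least squares and online ridge regression [11], [12]. Dimension-free bounds on the average error in *function values* are known in online learning [13]. Telescoping over scales comes from multilevel Monte Carlo [14], inflated regularization appears in [15], and our splitting of a log-determinant follows [16]. The lower bounds use Assouad's method, with bump functions as in [17] and a dimension count as in [18]. The new step is to condition one GP on finite differences at all scales, each with its own nugget.

Section II fixes the setting. Section III proves the certificate and Section IV its optimality. Section V applies it to a trust-region method, and Section VI concludes.

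## II. PRELIMINARIES

### A. Problem statement

We minimize $f:\mathbb R^d\to\mathbb R$ from evaluations $f(x)+\xi$. As in [1], evaluations may lie outside the trust region. Let $\mathcal H$ be the RKHS of a known kernel $c$.

**Assumption 1 (Bounded RKHS norm).** We have $\|f-m_0\|_{\mathcal H}\le\zeta$. The bound $\zeta>0$ and the prior mean $m_0$ are known, and $\nabla m_0$ is $L_0$-Lipschitz. □

**Assumption 2 (Noise).** Given the past, each noise term has mean zero and variance at most $\sigma^2$, where $\sigma>0$ is known. □

**Assumption 3 (Kernel of order $\nu$).** Let $\nu\ge2$ and $p=\lceil\nu\rceil-1$. Every $g$ with $\|g\|_{\mathcal H}\le1$ is of class $C^p$, satisfies $|g|\le1$ and $\|\nabla g\|\le1$, and has a 1-Lipschitz gradient. Moreover, for all unit vectors $u$,
$$|\partial_u^pg(x)-\partial_u^pg(y)|\le\|x-y\|^{\nu-p}.\qquad\square$$

The constant 1 is a normalization, obtained by rescaling $c$ and $\zeta$. Assumption 3 replaces the hypothesis of [1] on the random model error. By Taylor's theorem, for $g\in\mathcal H$ and $t\ge0$,
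$$\Big|g(y+tu)-\sum_{i=0}^p\frac{t^i}{i!}\partial_u^ig(y)\Big|\le t^\nu\|g\|_{\mathcal H}.\tag{1}$$

**Remark 1 (Standard kernels).** Let $c(x,y)=\int e^{-t\|x-y\|^2/2}\mu(dt)$ and $Z\sim\mathcal N(0,I_d)$. Each $g\in\mathcal H$ can be written as $g(x)=\int\mathbb E[\hat g\,e^{i\sqrt tZ^\top x}]\mu(dt)$ with $\int\mathbb E|\hat g|^2\mu(dt)=\|g\|_{\mathcal H}^2$. By Cauchy–Schwarz and $|e^{ia}-e^{ib}|\le\min\{2,|a-b|\}$, Assumption 3 holds once
$$\int(1+t^2)\,\mu(dt)\qquad\text{and}\qquad\sup_{s>0}\,s^{-2(\nu-p)}\int t^p\min\{1,ts^2\}\,\mu(dt)$$
are below a constant depending only on $\nu$. This covers two families, with proportionality constants depending only on $\nu$:

- the Matérn kernel of non-integer order $\nu>2$, with $\mu(dt)\propto t^{-\nu-1}e^{-\nu/t}dt$;
- for any $\nu\ge2$, the squared exponential kernel of length scale $r\le1$, where $\mu$ is a point mass at $r^{-2}$ of weight $\propto r^{2\nu}$. □

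### B. Surrogate modeling with GPs

We identify bounded linear functionals on $\mathcal H$ with their representers. Let $\mathcal F_{k-1}$ be the information available before the $k$th batch. That batch consists of a fixed number of observations
$$z_{kl}=\langle a_{kl},f-m_0\rangle+\xi_{kl},$$
where the $a_{kl}\in\mathcal H$ are bounded and $\mathcal F_{k-1}$-measurable. Each observation is a fixed linear combination of its own fresh evaluations, with $m_0$ subtracted. Given $\mathcal F_{k-1}$, the $\xi_{kl}$ are therefore centered and uncorrelated. Let $v_l$ bound their variances.

Observation $l$ is assigned a nominal noise variance, or nugget, $\tau_l>0$. The surrogate is the GP posterior mean [19] given all batches so far:
$$m_k=m_0+\arg\min_{g\in\mathcal H}\Big\{\|g\|_{\mathcal H}^2+\sum_{t\le k}\sum_l\frac{(z_{tl}-\langle a_{tl},g\rangle)^2}{\tau_l}\Big\}.\tag{2}$$
We write $h_k=f-m_k\in\mathcal H$ for the mismatch. The model of [1] conditions on point values with a common nugget, and Remark 3 treats that form.

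### C. Fully linear models

**Definition 1 ($\kappa$ fully linear model).** A model $m$ is $\kappa$ fully linear on $B(x;\Delta)$ if, on that ball,
$$|f-m|\le\kappa\Delta^2,\qquad\|\nabla f-\nabla m\|\le\kappa\Delta,$$
and $\nabla m$ is Lipschitz with a fixed constant, here $L_0+3\zeta$. It is $\kappa$ fully linear *up to an offset* if this holds after adding a constant to $m$. □

Separate constants in the two inequalities are covered by taking their minimum. Up to an offset, the first inequality follows from the second: add the constant $f(x)-m(x)$. An offset changes neither a trust-region step nor its predicted decrease.

**Definition 2 (Schedule).** A $(K,\Delta,\ell)$-schedule is a sequence of $\mathcal F_{k-1}$-measurable balls $B(x_k;\Delta_k)$, $k=1,\dots,K$, with $\Delta_k\ge\Delta$ and $\sum_{k<K}\|x_{k+1}-x_k\|\le\ell$. The value $\ell=\infty$ is allowed. Models $m_k$ have a property *with average probability $\alpha$* if
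$$\frac1K\sum_{k=1}^K\mathbb P\big(m_k\text{ has the property on }B(x_k;\Delta_k)\big)\ge\alpha.\qquad\square$$

## III. CERTIFICATION PROOF

We sample around $q$ probe points per iteration. The main case is $q=1$ with the probe at $x_k$. For any other choice of probes we set $\ell=\infty$. For a gradient accuracy $\varepsilon$ and a value accuracy $\varepsilon_f$, put
$$R=\zeta/\varepsilon,\qquad\mathcal L=\log(e+qdR),\qquad b_*=\frac1d\binom{d+p}{p}\mathcal L,$$
$$M(b)=\min\Big\{K,\ R^2,\ b+(b\ell)^{\frac{2\nu-2}{2\nu-1}}R^{\frac2{2\nu-1}}\Big\},$$
$$N_g(b)=\frac{d^2\sigma^2}{\zeta^2}R^{\frac{2\nu}{\nu-1}}M(b)^{\frac{\nu-2}{\nu-1}},\qquad N_f=\frac{\sigma^2}{\varepsilon_f^2}\min\Big\{K,\frac{\zeta^2}{\varepsilon_f^2}\Big\}.\tag{3}$$
Let $\Gamma=1$ if $\nu>2$, and $\Gamma=\mathcal L^4$ if $\nu=2$. Since $M(b)\le R^2$,
$$N_g(b)\le d^2\sigma^2\zeta^2\varepsilon^{-4}\quad\text{for every }K.\tag{4}$$

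We first show that the errors in all batches draw on one common budget. Define
$$G_k=\sum_l\frac{a_{kl}\otimes a_{kl}}{\tau_l},\qquad V_k=I+\sum_{t\le k}G_t,$$
$$\lambda_{kl}=\frac{\langle a_{kl},V_k^{-1}a_{kl}\rangle}{\tau_l},\qquad\Lambda=\mathbb E\sum_{k\le K}\sum_l\frac{v_l}{\tau_l}\lambda_{kl}.$$
Because $V_k\succeq I+a_{kl}\otimes a_{kl}/\tau_l$,
$$\lambda_{kl}\le\min\{1,\|a_{kl}\|_{\mathcal H}^2/\tau_l\}.\tag{5}$$

**Lemma 1 (Cumulative mismatch).** Under Assumptions 1 and 2,
$$\mathbb E\sum_{k\le K}\sum_l\frac{\langle a_{kl},h_k\rangle^2}{\tau_l}\le\zeta^2+2\Lambda.$$
Moreover, for each $k\le K$, $\|h_k\|_{\mathcal H}\le\zeta+Z_k$ with $Z_k\ge0$ and $\mathbb EZ_k^2\le\Lambda$. □

*Proof.* Let $S_k=\sum_{t\le k}\sum_la_{tl}\xi_{tl}/\tau_l$ and $U_k=f-m_0-S_k$. The normal equations of (2) give $h_k=V_k^{-1}U_k$.

Put $Q_k=\langle U_k,V_k^{-1}U_k\rangle$ and $T_k=V_k^{-1}+V_k^{-1}G_kV_k^{-1}$. Since $G_k\preceq V_k$, we have $T_k\preceq2V_k^{-1}$. Applying the resolvent identity twice gives
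$$V_{k-1}^{-1}-T_k=V_k^{-1}G_kV_{k-1}^{-1}G_kV_k^{-1}\succeq0.$$
The operator $T_k$ is $\mathcal F_{k-1}$-measurable, and the $\xi_{kl}$ are conditionally centered and uncorrelated. Hence
$$\mathbb E[Q_k+\langle h_k,G_kh_k\rangle\mid\mathcal F_{k-1}]=\mathbb E[\langle U_k,T_kU_k\rangle\mid\mathcal F_{k-1}]\le Q_{k-1}+2\sum_l\frac{v_l}{\tau_l}\lambda_{kl}.$$
Summing over $k$ proves the first claim, because $Q_0\le\zeta^2$ and $Q_K\ge0$.

Now let $Z_k^2=\langle S_k,V_k^{-1}S_k\rangle$. As $V_k\succeq I$, we have $\|h_k\|_{\mathcal H}\le\zeta+Z_k$. As $V_k^{-1}\preceq V_{k-1}^{-1}$, we have $\mathbb E[Z_k^2\mid\mathcal F_{k-1}]\le Z_{k-1}^2+\sum_lv_l\lambda_{kl}/\tau_l$. Summing proves the second claim. ∎

Next we choose the observations. Fix weights $w_0,\dots,w_p$ such that $\sum_iw_iP(i/p)=P'(0)$ for all polynomials $P$ of degree at most $p$, and let $\omega=\sum_i|w_i|\ge1$. For a probe $y$ and a coordinate vector $u$, define
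$$\mathcal D_rg=\frac1r\sum_{i=0}^pw_i\,g(y+iru/p).$$
By (1),
$$|\mathcal D_rg-\partial_ug(y)|\le\omega r^{\nu-1}\|g\|_{\mathcal H}.\tag{6}$$
For $r\le1$ and $r_j=2^{-j}r$, put $a_0=\mathcal D_{r_0}$ and $a_j=\mathcal D_{r_j}-\mathcal D_{r_{j-1}}$ for $j\ge1$. Then
$$\sum_{j=0}^Ja_j=\mathcal D_{r_J},\qquad\|a_0\|_{\mathcal H}\le2\omega,\qquad\|a_j\|_{\mathcal H}\le2^\nu\omega r_j^{\nu-1}\quad(j\ge1).\tag{7}$$
Fine-scale corrections are expensive to measure, but they have small norm. By (5), their noise has little effect on the GP, so they need not be measured accurately at any single iteration.

Fix working accuracies $\eta,\eta_f>0$ and $\theta\in(0,1/2]$. Through the proof of Lemma 2, all quantities in (3) are evaluated at $(\varepsilon,\varepsilon_f)=(\eta,\eta_f)$. Set
$$M=M(b_*),\qquad r=(M/R^2)^{1/(2\nu-2)}\le1,$$
and let $J\ge0$ be the least integer with $4^{J(\nu-1)}\ge4qd\omega^2M$. With $C_1=(16+4^\nu)\omega^2$, define
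$$A=\sum_{j=0}^J2^{-j(\nu-2)/2},\qquad\pi_j=\frac{2^{-j(\nu-2)/2}}A,$$
$$\tau_j=\frac{\pi_jK}{R^2},\qquad n_j=\Big\lceil\frac{2\omega^2C_1A^4\pi_j\,\sigma^2qdM}{\theta K\eta^2r^2}\Big\rceil.$$

**Algorithm 1 (Model building at iteration $k$).**

1. For each probe, coordinate and level $0\le j\le J$, observe $a_j$ by averaging $n_j$ evaluations at each of its at most $2(p+1)$ nodes. Assign the nugget $\tau_j$.
2. Optionally, observe the value at each probe by averaging $n_f=\lceil qN_f/(\theta K)\rceil$ evaluations. Assign the nugget $\tau_f=K\eta_f^2/\zeta^2$.
3. Return the GP mean (2).

**Lemma 2 (Mean-square accuracy).** Let Assumptions 1–3 hold, and let the probes $Y_k$ be $\mathcal F_{k-1}$-measurable. With or without Step 2, we have $\Lambda\le2\theta\zeta^2$, $\mathbb E\|h_k\|_{\mathcal H}^2\le4\zeta^2$ and
$$\frac1K\sum_k\mathbb E\sum_{y\in Y_k}\|\nabla h_k(y)\|^2\le8\eta^2.\tag{8}$$
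With Step 2 we also have $K^{-1}\sum_k\mathbb E\sum_{y\in Y_k}h_k(y)^2\le3\eta_f^2$.

Over all iterations, Step 1 uses at most $C_\nu(q^2\Gamma N_g(b_*)/\theta+Kqd\mathcal L)$ evaluations, where $C_\nu$ depends only on $\nu$. Step 2 uses at most $q^2N_f/\theta+Kq$. □

*Proof.* Let $\Sigma_j$ be the sum of $\lambda_{kl}$ over the $Kqd$ observations of level $j$. We first show that, on every sample path,
$$\Sigma_j\le C_1qdM\,4^{-j(\nu-1)}/\pi_j.\tag{9}$$
For $j\ge1$ this follows from (5), (7) and $r^{2\nu-2}=M/R^2$. For $j=0$ it follows from $\lambda_{kl}\le1$ if $M=K$, and from $\lambda_{kl}\le4\omega^2/\tau_0$ if $M=R^2$.

It remains to treat $j=0$ when $M$ equals its third entry. Then $\ell<\infty$ and $Y_k=\{x_k\}$. Moreover $b_*\le M$, and
$$Mr=M^{\frac{2\nu-1}{2\nu-2}}R^{-\frac1{\nu-1}}\ge b_*\ell.$$
Call $x_1$ an anchor, and make $x_k$ a new anchor whenever it is farther than $r$ from the latest one. There are at most $1+\ell/r$ anchors. Partial derivatives of order at most $p$ at a point are bounded functionals, by the uniform boundedness principle. Let $E$ be their span over all anchors, so that
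$$\dim E\le(1+\ell/r)\binom{d+p}p.$$
Every node of a level-0 observation lies within $2r$ of an anchor. By (1), each $g\perp E$ satisfies $|\langle a_0,g\rangle|\le2^\nu\omega r^{\nu-1}\|g\|_{\mathcal H}$.

Define $W_k$ like $V_k$, but from level-0 observations only, and put $G=W_K-I$. Since $W_k\preceq V_k$ and $1-x\le-\log x$,
$$\Sigma_0\le\sum_k\operatorname{tr}\big(W_k^{-1}(W_k-W_{k-1})\big)\le\log\det(I+G).$$
The largest $\dim E$ eigenvalues of $G$ are each at most $\operatorname{tr}G\le4\omega^2dR^2/\pi_0$. By Ky Fan's maximum principle, the others sum to at most the trace of the compression of $G$ to $E^\perp$. Therefore
$$\begin{aligned}\Sigma_0&\le\dim E\cdot\log\Big(1+\frac{4\omega^2dR^2}{\pi_0}\Big)+\frac{Kd\,4^\nu\omega^2r^{2\nu-2}}{\tau_0}\\&\le\frac{8\omega^2db_*(1+\ell/r)+4^\nu\omega^2dM}{\pi_0}.\end{aligned}$$
The last step uses $\log(1+xy)\le x\log(1+y)$ for $x\ge1$. As $b_*(1+\ell/r)\le2M$, this proves (9).

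Next we bound $\Lambda$. We may take $v_j=2\omega^2\sigma^2/(n_jr_j^2)$. Using (9) and $4^{-j(\nu-2)}=(A\pi_j)^4$, Step 1 contributes at most
$$\zeta^2\,\frac{2\omega^2C_1\sigma^2qdM}{K\eta^2r^2}\sum_j\frac{A^4\pi_j^2}{n_j}\le\theta\zeta^2\sum_j\pi_j=\theta\zeta^2.$$
By (5), Step 2 contributes at most $Kq\sigma^2(n_f\tau_f)^{-1}\min\{1,1/\tau_f\}\le\theta\zeta^2$. Thus $\Lambda\le2\theta\zeta^2\le\zeta^2$. Lemma 1 now gives $\mathbb E\|h_k\|_{\mathcal H}^2\le4\zeta^2$ and a cumulative mismatch of at most $3\zeta^2$. The bound on the values follows from the choice of $\tau_f$.

For the gradients, Cauchy–Schwarz gives
$$(\mathcal D_{r_J}h_k)^2\le\sum_j\frac{\langle a_j,h_k\rangle^2}{\pi_j}=\frac K{R^2}\sum_j\frac{\langle a_j,h_k\rangle^2}{\tau_j}.$$
Summed over iterations, probes and coordinates, this has expectation at most $3K\eta^2$. By (6) and the choice of $J$, the left side of (8) is at most
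$$6\eta^2+8qd\omega^2r_J^{2\nu-2}\zeta^2\le8\eta^2.$$

Finally, Step 1 uses at most $2(p+1)Kqd\sum_jn_j$ evaluations. The stated count follows from $d^2\sigma^2M/(\eta^2r^2)=N_g(b_*)$, $J+1\le C_\nu\mathcal L$ and $A^4\le C_\nu\Gamma$. Step 2 uses $Kqn_f$ evaluations. ∎

**Theorem 1 (Amortized full linearity).** Let Assumptions 1–3 hold, and let $\kappa,\Delta>0$ and $\alpha\in(0,1)$. If $\kappa\ge4\zeta$, put $q=1$. Otherwise put $q=\lfloor(1+8\zeta/\kappa)^d\rfloor$ and $\ell=\infty$. Evaluate (3) at $\varepsilon=\kappa\Delta$ and $\varepsilon_f=\kappa\Delta^2$. Then Algorithm 1 can be tuned so that the following hold on every $(K,\Delta,\ell)$-schedule, with $C$ depending only on $\nu$ and $\alpha$.

1. The GP means are $\kappa$ fully linear up to an offset with average probability $\alpha$, and the total number of evaluations satisfies
$$N\le C\big(q^2\,\Gamma N_g(b_*)+Kqd\mathcal L\big).$$
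2. With at most $C(q^2N_f+Kq)$ further evaluations, they are $\kappa$ fully linear with average probability $\alpha$. □

*Proof.* Let $t=\min\{1,\kappa/(4\zeta)\}$. The unit ball has a $t$-net $Y$ of $q$ points, repetitions allowed. For $t=1$ take $Y=\{0\}$, and otherwise use the volume bound $(1+2/t)^d$. Set $Y_k=x_k+\Delta_kY$ and
$$\delta=1-\alpha,\qquad\theta=\delta/6,\qquad\eta^2=\delta\varepsilon^2/96,\qquad\eta_f^2=\delta\varepsilon_f^2/144.$$
Passing from $(\varepsilon,\varepsilon_f)$ to $(\eta,\eta_f)$ changes (3) by factors bounded in terms of $\nu$ and $\alpha$. Lemma 2 therefore gives the stated counts.

Consider the events
$$\|h_k\|_{\mathcal H}\le2\zeta,\qquad\max_{Y_k}\|\nabla h_k\|\le\varepsilon/2,\qquad\max_{Y_k}|h_k|\le\varepsilon_f/4,$$
the last one only when Step 2 is used. By Lemmas 1 and 2 and Markov's inequality, each fails with probability at most $\delta/3$ on average over $k$.

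On the first event, $\nabla h_k$ is $2\zeta$-Lipschitz and $\nabla m_k$ is $(L_0+3\zeta)$-Lipschitz. Every $x\in B(x_k;\Delta_k)$ lies within $t\Delta_k$ of a probe. On the first two events we thus have
$$\|\nabla h_k(x)\|\le\varepsilon/2+2\zeta t\Delta_k\le\kappa\Delta_k,$$
which proves part 1. On all three we also have
$$|h_k(x)|\le\varepsilon_f/4+\varepsilon\Delta_k/2+\zeta t^2\Delta_k^2\le\kappa\Delta_k^2,$$
which proves part 2. ∎

**Remark 2 (One trust region).** For $K=1$, part 2 gives the conclusion of [1, Theorem 2] for all $\kappa$ and $\Delta$. For $\kappa\ge4\zeta$ the count is
$$N=O\Big(\frac{\sigma^2}{\kappa^2\Delta^4}+\Gamma d^2\sigma^2\zeta^{\frac2{\nu-1}}(\kappa\Delta)^{-\frac{2\nu}{\nu-1}}+d\mathcal L\Big).$$
Applied afresh at each iteration, it gives full linearity with conditional probability $\alpha$ given the past, as required in [3], [4]. □

**Remark 3 (Point observations).** Lemma 1 also certifies a GP conditioned on raw evaluations with a common nugget. Let $\kappa\ge4\zeta$, keep $\eta,\eta_f,\theta$ from the last proof, and put
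$$\bar r=\min\{1,(\eta/(2\omega\zeta\sqrt d))^{1/(\nu-1)}\},\qquad s=\min\{\bar r\eta/\omega,\eta_f\}.$$
At each node of the $d$ stencils $\mathcal D_{\bar r}$ at $x_k$, average $\lceil(p+1)d\sigma^2/(\theta s^2)\rceil$ evaluations, and give the average the nugget $Ks^2/\zeta^2$. Then $\Lambda\le\theta\zeta^2$ by (5), so the expected squared nodal errors sum to at most $3Ks^2$. With (6), this gives the error bounds of Lemma 2 and hence full linearity. For $\Delta\le1$ the cost is $O(d^3\Delta^{-4})$ *per iteration*. The multiscale design removes this factor $K$. □

## IV. OPTIMALITY PROOF

In this section the noise is independent $\mathcal N(0,\sigma^2)$. A *procedure* is any randomized rule that makes at most $N$ adaptive evaluations. It may know the schedule in advance, and it may return arbitrary models after seeing all the data.

For a scale $r\le1$, we use either kernel of Remark 1. Both satisfy $\mu([r^{-2},2r^{-2}])\ge\gamma_0r^{2\nu}$, with $\gamma_0>0$ depending only on $\nu$. Let $\mu_r$ be the restriction of $\mu$ to this interval, and let $c_r$ be the corresponding kernel. Put $w=\int t\,\mu_r(dt)\ge\gamma_0r^{2\nu-2}$.

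For sites $y_j=10r(j-1)e_1$, $1\le j\le n$, and signs $\chi\in\{\pm1\}^{n\times d}$, define
$$\psi_{ji}(x)=\frac1w\int t\,(x-y_j)_i\,e^{-t\|x-y_j\|^2/2}\mu_r(dt),$$
$$f_\chi=\beta\sum_{j,i}\chi_{ji}\psi_{ji},\qquad\beta=\frac{20\varepsilon}{\sqrt d}.$$

**Lemma 3 (Hard family).** We have
$$\|f_\chi\|_{\mathcal H}^2\le\frac{800n\varepsilon^2}{\gamma_0r^{2\nu-2}},\qquad\|\nabla f_\chi(y_j)-\beta\chi_j\|\le\frac\varepsilon5.$$
If $\chi$ is uniform and $N\le\sigma^2nd^2/(3200\varepsilon^2r^2)$, then every procedure for estimating $\chi$ gets an expected fraction of at least $1/4$ of the signs wrong. □

*Proof.* In the RKHS of $c_r$, the function $w\psi_{ji}$ represents $\partial_i$ at $y_j$. The Gram matrix of the $\psi_{ji}$ in that space is therefore $H/w$, where $H_{ji,j'i'}=\partial_i\psi_{j'i'}(y_j)$.

The $(j,j')$ block of $H$ is an average of $(I-tvv^\top)e^{-t\|v\|^2/2}$ over $t\ge r^{-2}$, where $v=y_j-y_{j'}$. Diagonal blocks equal $I$. The norms of the other blocks in a row sum to at most
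$$2\sum_{s\ge1}(1+100s^2)e^{-50s^2}<0.01.$$
This proves the gradient bound and $\|H\|\le2$. Since $c-c_r$ is positive semidefinite, the norm in $\mathcal H$ is at most the norm for $c_r$ [20]. The norm bound follows.

Next, using $se^{-s}\le e^{-s/2}$ and the spacing of the sites,
$$\sum_{j,i}\psi_{ji}(x)^2\le r^2\sum_je^{-\|x-y_j\|^2/(2r^2)}\le2r^2.\tag{10}$$
Let $X_t$ be the query points. By the chain rule, the Kullback–Leibler divergence between the laws of the data before and after flipping $\chi_{ji}$ is $2\beta^2\sigma^{-2}\mathbb E_\chi\sum_t\psi_{ji}(X_t)^2$. By (10), its average over $(j,i)$ is at most $4\beta^2r^2N/(\sigma^2nd)\le1/2$.

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. Any test between two equally likely laws at distance $\mathrm{TV}$ errs with probability at least $(1-\mathrm{TV})/2$. Averaging over $\chi$ and $(j,i)$ completes the proof. ∎

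**Theorem 2 (Lower bounds).** For each $\nu\ge2$ there is $\gamma>0$ with the following property. Let $m_0=0$, $\varepsilon=\kappa\Delta\le\gamma\zeta$ and $\varepsilon_f=\kappa\Delta^2$. For each item below there are a kernel of order $\nu$ and a deterministic $(K,\Delta,\ell)$-schedule such that every procedure meeting the requirement for all $\|f\|_{\mathcal H}\le\zeta$ obeys the stated bound.

1. Full linearity up to an offset with average probability $0.9$ requires $N\ge\gamma N_g(1)$.
2. If $\ell=\infty$ and $\varepsilon_f\le\gamma\zeta$, full linearity with average probability $0.9$ requires $N\ge\gamma N_f$.
3. If $\ell=\infty$, full linearity up to an offset with probability $0.9$ at *each* $k$ requires $N\ge\gamma K(\sigma/\zeta)^2R^{2\nu/(\nu-1)}$.

For non-integer $\nu$, the kernel can always be taken to be the fixed Matérn kernel. □

*Proof.* All radii equal $\Delta$. For part 1, put
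$$n=\max\{1,\lfloor\gamma_1M(1)\rfloor\},\qquad r^{2\nu-2}=\frac{800n}{\gamma_0R^2}.$$
For $\gamma_1$ and $\gamma$ small in terms of $\nu$, we have $r\le1$, $n\le K$ and $\|f_\chi\|_{\mathcal H}\le\zeta$. If $n\ge2$, then $M(1)\ge2$, and so
$$n\le2\gamma_1\ell^{\frac{2\nu-2}{2\nu-1}}R^{\frac2{2\nu-1}}.$$
For small $\gamma_1$ this gives $10rn\le\ell$. The schedule may therefore visit $y_1,\dots,y_n$ in order, $\lfloor K/n\rfloor$ times each, and then remain at $y_n$. These visits cover at least half of the iterations.

For each $j$, pick one of its $\lfloor K/n\rfloor$ visits $k$ uniformly, and estimate $\chi_j$ by the signs of $\nabla m_k(y_j)$. Averaged over $j$, the chosen model fails with probability at most $0.2$. If it does not fail, then $\|\nabla m_k(y_j)-\beta\chi_j\|\le1.2\varepsilon$, so at most a fraction $(1.2/20)^2$ of these signs is wrong. The expected fraction of errors is below $1/4$. By Lemma 3,
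$$N>\frac{\sigma^2nd^2}{3200\varepsilon^2r^2}\ge\gamma N_g(1).$$

For part 2, take $r=1$ and $w=\mu_1(\mathbb R)\ge\gamma_0$, and set
$$\psi_j=\frac{c_1(\cdot,y_j)}w,\qquad f_\chi=20\varepsilon_f\sum_{j=1}^n\chi_j\psi_j,\qquad n=\max\{1,\lfloor\gamma_1\min\{K,\zeta^2/\varepsilon_f^2\}\rfloor\}.$$
The matrix $(\psi_{j'}(y_j))$ has unit diagonal and off-diagonal row sums below $0.01$, and $\sum_j\psi_j^2\le2$. Hence $\|f_\chi\|_{\mathcal H}^2\le800n\varepsilon_f^2/\gamma_0\le\zeta^2$, and the value at $y_j$ of a fully linear model reveals $\chi_j$. The same testing argument, with one sign per site, gives $N>\sigma^2n/(3200\varepsilon_f^2)\ge\gamma N_f$.

For part 3, return to the functions $\psi_{ji}$ with $n=K$, $x_j=y_j$ and $r^{2\nu-2}=9/(\gamma_0R^2)$. Each $3\varepsilon\psi_{j1}$ has norm at most $\zeta$ and gradient $3\varepsilon e_1$ at $y_j$. By (10), for some $j$ the divergence from the law under $f=0$ to the law under $3\varepsilon\psi_{j1}$ is at most $9\varepsilon^2r^2N/(\sigma^2K)$. The event $\|\nabla m_j(y_j)\|\le\varepsilon$ has probability at least $0.9$ under the first law and at most $0.1$ under the second. By Pinsker's inequality the divergence exceeds 1, which proves the claim. ∎

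**Remark 4 (Sharpness).** Take a Matérn kernel of non-integer order $\nu>2$, with $\kappa\ge4\zeta$, $\ell=\infty$ and $\alpha=0.9$. In the range of Theorem 2, the minimax cost is
$$\Theta\Big(d^2\sigma^2\zeta^{\frac2{\nu-1}}(\kappa\Delta)^{-\frac{2\nu}{\nu-1}}\min\Big\{K,\frac{\zeta^2}{\kappa^2\Delta^2}\Big\}^{\frac{\nu-2}{\nu-1}}\Big)$$
when offsets are allowed, and $\Theta(N_g+N_f)$ when they are not. The constants depend only on $\nu$. This holds whenever the noise-independent term $Kd\mathcal L$ does not dominate, for example when $\sigma\ge\zeta$ and $K\le R^2$.

For finite $\ell$, the bounds with offsets differ by at most the factor $b_*$. For $\nu=2$ they differ by $\mathcal L^4$. Parts 2 and 3 of Theorem 2 show that the bound (4) needs both the offset and the averaging over iterations. □

## V. CASE STUDY: A TRUST-REGION METHOD

Let $f(x_1)-\inf f\le F$ with $F>0$, and put $L=L_0+\zeta$. A ratio test would need its own accurate function estimates at every iteration. We therefore use a fixed radius and accept every step.

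**Algorithm 2 (GP trust-region method).** Given $\varepsilon>0$, set
$$\Delta=\frac\varepsilon{27L},\qquad K=\Big\lceil\frac{81LF}{\varepsilon^2}\Big\rceil,\qquad\ell=\frac{3F}\varepsilon,\qquad\eta=\frac\varepsilon{36},\qquad\theta=\frac12.$$
For $k=1,\dots,K$, build $m_k$ by Algorithm 1 with the single probe $x_k$ and without Step 2. Let $x_{k+1}$ minimize $m_k$ on $B(x_k;\Delta)$. Return $\hat x$ drawn uniformly from $x_1,\dots,x_K$.

**Theorem 3 (Total number of evaluations).** Under Assumptions 1–3, Algorithm 2 satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ and uses
$$N\le C_\nu\Big(\Gamma\,\frac{d^2\sigma^2\zeta^2}{\varepsilon^4}+d\Big(1+\frac{LF}{\varepsilon^2}\Big)\mathcal L\Big)$$
evaluations. For $\nu>2$, with the other parameters fixed, we also have $N=O(\varepsilon^{-6\nu/(2\nu-1)}\log(1/\varepsilon))$ as $\varepsilon\to0$.

Conversely, let $\nu=2$, $L_0=100\zeta$, $F=\zeta$ and $\varepsilon\le\gamma\zeta$, for a small absolute constant $\gamma>0$. There are a kernel of order 2 and a prior mean for which every procedure with this guarantee needs $N\ge\gamma d^2\sigma^2\zeta^2\varepsilon^{-4}$. □

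*Proof.* The path has length at most $(K-1)\Delta\le\ell$, so Lemma 2 applies. The quantity $\rho_k=\|\nabla h_k(x_k)\|+\Delta\|h_k\|_{\mathcal H}$ bounds $\|\nabla h_k\|$ on the $k$th ball, and
$$\frac1K\sum_k\mathbb E\rho_k\le3\eta+2\zeta\Delta.$$

Let $u$ be a unit vector with $u^\top\nabla m_k(x_k)=\|\nabla m_k(x_k)\|$, and put $x'=x_k-\Delta u$. Then $u^\top\nabla f(x_k)\ge\|\nabla f(x_k)\|-2\rho_k$. Also, $m_k(x_{k+1})\le m_k(x')$ implies $f(x_{k+1})\le f(x')+2\Delta\rho_k$. Hence
$$f(x_{k+1})\le f(x_k)-\Delta\|\nabla f(x_k)\|+4\Delta\rho_k+L\Delta^2/2.$$
Summing over $k$ gives
$$\mathbb E\|\nabla f(\hat x)\|\le\frac F{K\Delta}+12\eta+9L\Delta\le\varepsilon.$$
The first count follows from Lemma 2 and (4). For the second, insert $M=O(\varepsilon^{-2\nu/(2\nu-1)}\log(1/\varepsilon))$ into (3) and use
$$\frac{2\nu}{\nu-1}+\frac{2\nu(\nu-2)}{(2\nu-1)(\nu-1)}=\frac{6\nu}{2\nu-1}.$$

For the converse, use Lemma 3 with $n=1$ and $r^2=800/(\gamma_0R^2)$. Take $x_1=0$, $m_0(x)=50\zeta\|x\|^2$ and $f=m_0+f_\chi$. Then $f$ is $99\zeta$-strongly convex with $\nabla f(0)=\beta\chi$, so $f(0)-\inf f\le(20\varepsilon)^2/(198\zeta)\le\zeta$.

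For the output $\hat x$ of a procedure, put $v=100\zeta\hat x+\beta\chi$. Since $\nabla f_\chi$ is $\zeta$-Lipschitz,
$$\|v\|\le\|\nabla f(\hat x)\|+\zeta\|\hat x\|\le\|\nabla f(\hat x)\|+(\|v\|+20\varepsilon)/100.$$
Thus $\mathbb E\|v\|\le2\varepsilon$. Estimate $\chi$ by the signs of $-\hat x$. The fraction of errors is at most $\min\{1,\|v\|^2/(20\varepsilon)^2\}\le\|v\|/(20\varepsilon)$, whose expectation is at most $0.1$. Lemma 3 gives $N>\sigma^2d^2/(3200\varepsilon^2r^2)$, as claimed. ∎

**Remark 5 (Inexact steps).** The proof uses only $m_k(x_{k+1})\le m_k(x')$, so the subproblem need not be solved globally. □

## VI. CONCLUSIONS

This paper has determined how many noisy evaluations a GP needs to be fully linear along a sequence of trust regions. Up to offsets and a prescribed fraction of failures, the cost of the noise is bounded independently of the number of regions, and the bound has minimax order for Matérn kernels. For kernels of order 2, a complete optimization run costs no more than one model does in the worst case, up to logarithms.

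Three questions remain open: the exact logarithmic factor at $\nu=2$, the optimality of the exponent $6\nu/(2\nu-1)$ for stationary points when $\nu>2$, and the sharp dependence on $\alpha$ and on $\kappa<4\zeta$.
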